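# A Cost Threshold for Upper Bounds in the Max-Min Competitive Facility Location Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Beresnev's competitive location problem in which the follower maximizes its income and each of its facilities must cover its opening cost. The network is a tree with $n$ vertices, and a facility costs the leader $f$ and the follower $g$ at every site. For each fixed rational ratio $f/g>1$, we prove that deciding whether the leader can make a positive profit is $\Sigma_2^p$-complete. This holds with unit edge lengths, both on trees of maximum degree 3 and on trees of diameter 6. Hence, unless the polynomial hierarchy collapses, no estimation function or mixed integer linear program constructible in polynomial time bounds every positive optimum from above within a factor $2^{n^c}$, for any constant $c$. The threshold is sharp: for $f\le g$, an estimation function whose bound is exact, and an optimal solution, can be found in $O(n^3)$ operations. On trees of diameter at most 5, and on trees with polynomially bounded incomes, the decision problem belongs to NP. For each fixed rational $f/g>1$, the optimization problem on trees is also strongly NP-hard.

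Key words: *competitive location, tree network, upper bound, estimation function, polynomial hierarchy*

## INTRODUCTION

In a competitive facility location problem, a leader and then a follower open facilities, after which every client goes to the open facility that he likes best. Beresnev [1] formulated two such problems with fixed opening costs. In the first, the follower maximizes its profit. In the second, it maximizes its income, subject to the condition that none of its facilities makes a loss. The second problem can be written as a max-min integer program, and we call it the *max-min problem*. Break-even conditions of this kind also appear in the work of Dobson and Karmarkar [5] and of Serra, ReVelle, and Rosing [10].

Two theorems are proved in [1] for both problems. One gives an $O(n^5)$ algorithm on a path. The other bounds the leader's profit from above by minimizing an auxiliary pseudo-Boolean function, the *estimation function*. In experiments with the first problem on paths, with uniform costs $(f,g)=(40,35)$ and $(40,40)$, the bound exceeded the optimum by average factors of 1.81 and 1.47. It was suggested that the bound could serve in branch-and-bound methods, and its minimizer in constructing approximate solutions. Later bounds for related models use integer programming relaxations strengthened by cuts; see, for example, [2]. We ask how far such algorithms and bounds can go when the path is replaced by a tree.

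The closest lower bounds known to us are the following. For the profit-maximizing follower, Mel'nikov [8] obtained $\Sigma_2^p$-hardness in general and NP-hardness on stars. The $(r|p)$-centroid problem, in which the numbers of facilities are prescribed, is $\Sigma_2^p$-hard on general networks [9] and on planar networks [4]. Spoerhase and Wirth [11] proved it NP-hard on trees. Its discrete version on trees lies in NP, because the follower's problem is then polynomial [7]. NP-hardness is no obstacle to the method of [1], which already allows itself to solve an NP-hard auxiliary problem. We know of no earlier $\Sigma_2^p$-hardness result for any of these models on trees.

We show that the max-min problem on trees with uniform costs passes directly from polynomial solvability to $\Sigma_2^p$-completeness as $f/g$ crosses 1. At the same point, estimation functions pass from being exact to having no useful worst-case guarantee, unless the polynomial hierarchy collapses. Our results concern the max-min problem only.

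Three ideas are borrowed. The bottom-up greedy procedure of Section 2 is of the kind used for the $(1|p)$-centroid in [11]. Our main reduction starts from a theorem of Grüne and Wulf [6], which continues the study of knapsack interdiction in [3]. The use of $\Sigma_2^p$-hardness to exclude compact integer programs is discussed in [12].

Section 1 states the problem. Section 2 constructs an exact estimation function for $f\le g$. Section 3 contains the main result, the lower bound for $f>g$. Section 4 shows that it cannot be extended to smaller degree, smaller diameter, or small numbers, unless $\mathrm{NP}=\Sigma_2^p$. Section 5 gives two numerical examples.

## 1. FORMULATION OF THE PROBLEM

Let $G$ be a tree on $V=\{1,\dots,n\}$ with positive edge lengths and distances $d(i,j)$. Its diameter is always counted in edges. Each vertex is both a client and a possible site. As in [1], client $j$ prefers $i$ to $k$, written $i\prec_j k$, if $d(i,j)<d(k,j)$, or if these distances are equal and $i<k$. We use the following notation:

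- $b_j$ is the nonnegative integer income from client $j$; we put $b(A)=\sum_{j\in A}b_j$ and $B=b(V)$, and treat other vectors in the same way;
- $f$ and $g$ are the positive integer opening costs of the leader and the follower;
- $J(i,O)=\{j\in V\mid i\preccurlyeq_j k\text{ for all }k\in O\}$ is the *zone* of $i\in O$, that is, the set of clients who select $i$ when the open sites are $O$.

Numbers are written in binary unless stated otherwise.

The leader chooses a nonempty set $X\subseteq V$. A response $Z\subseteq V\setminus X$, possibly empty, is *admissible* if

$$b(J(z,X\cup Z))\ge g,\qquad z\in Z.$$

The leader's profit is

$$L(X,Z)=\sum_{i\in X}b(J(i,X\cup Z))-f|X|.$$

The incomes of the two firms add up to $B$, so a follower who maximizes income minimizes $L(X,Z)$. The problem is to find

$$L^*=\max_{X\neq\varnothing}L(X),\qquad L(X)=\min\{L(X,Z)\mid Z\text{ is admissible for }X\}.\tag{1}$$

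This is problem (19)–(21), (28)–(34) of [1] with $f_i=f$ and $g_i=g$. The *decision problem* asks whether $L^*>\kappa$ for a given integer $\kappa$. By (1), it belongs to $\Sigma_2^p$.

**Lemma 1.** *Let $i\in O$.*

(a) *If $O\subseteq O'$, then $i\in J(i,O')\subseteq J(i,O)$.*

(b) *If $j\in J(i,O)$, then the whole path from $j$ to $i$ lies in $J(i,O)$.*

*Proof.* Part (a) follows from the definition. For (b), let $u$ lie on the path and let $k\in O$. Then

$$d(u,i)=d(j,i)-d(j,u)\le d(j,k)-d(j,u)\le d(u,k).$$

If equality holds throughout, then $d(j,i)=d(j,k)$ and so $i\le k$. In either case $i\preccurlyeq_u k$. □

Encode $X$ by the $(0,1)$-vector $y$ with $y_i=0$ exactly for $i\in X$. An *estimation function* is an explicitly written polynomial $\varphi(y)$ such that $L(X)\le B-fn-\varphi(y)$ for all nonempty $X$. It gives the upper bound

$$UB=B-fn-\min_{y\ne(1,\dots,1)}\varphi(y).\tag{2}$$

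## 2. AN EXACT UPPER BOUND FOR $f\le g$

Call $R\subseteq V$ a *niche* if some $z\in R$ satisfies

$$b\big(J(z,(V\setminus R)\cup\{z\})\big)\ge g.\tag{3}$$

Thus $z$ breaks even although every site outside $R$ is open. The device of regarding all outside sites as open comes from the construction of the estimation function in [1].

**Lemma 2.** *If $R_1,\dots,R_k$ are pairwise disjoint niches, then*

$$\varphi(y)=-f\sum_{i\in V}y_i+g\sum_{t=1}^k\prod_{i\in R_t}y_i\tag{4}$$

*is an estimation function.*

*Proof.* Fix $X$. In each $R_t$ disjoint from $X$, take a site $z_t$ satisfying (3), and let $Z$ consist of these sites. For each such $t$ we have $X\cup Z\subseteq(V\setminus R_t)\cup\{z_t\}$. By Lemma 1(a), $Z$ is admissible. Hence $L(X)\le B-f|X|-g|Z|=B-fn-\varphi(y)$. □

To choose the niches, root $G$ arbitrarily and start with $Y=\varnothing$. Process the vertices so that each comes after all its descendants. At a vertex $v$, let $R(v)$ consist of $v$ and those descendants that can be reached from $v$ without meeting $Y$. If $R(v)$ is a niche, add $v$ to $Y$. At the end, the sets $R(v)$, $v\in Y$, are pairwise disjoint niches.

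One test takes $O(n^2)$ operations: find each client's best site outside $R(v)$, if there is one, and then evaluate (3) for every $z$. The whole procedure takes $O(n^3)$ operations.

**Lemma 3.** *For the final set $Y$ and every $z\notin Y$, we have $b(J(z,Y\cup\{z\}))<g$.*

*Proof.* Let $R$ be the component of $G-Y$ containing $z$, and let $v$ be its vertex closest to the root. Then $R=R(v)$. Since $v\notin Y$, the set $R$ is not a niche.

Let $j\in J(z,Y\cup\{z\})$. By Lemma 1(b), $j\in R$. For every $i\notin R$, the path from $j$ to $i$ contains some $u\in Y$, and so $z\prec_j u\preccurlyeq_j i$. Therefore $J(z,Y\cup\{z\})\subseteq J(z,(V\setminus R)\cup\{z\})$, and the latter zone has income less than $g$. □

Put $k=|Y|$ and use the niches $R(v)$, $v\in Y$, in (4). A nonempty set $X$ misses at least $k-|X|$ of them. If $f\le g$, it follows that

$$B-fn-\varphi(y)\le B-f|X|-g\max\{0,k-|X|\}\le B-f\max\{1,k\}.$$

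Now take $X=Y$, or any one vertex if $Y$ is empty. By Lemmas 3 and 1(a), only the empty response is admissible. Thus $L(X)=B-f\max\{1,k\}$, and we have obtained

**Theorem 1.** *On a tree with uniform costs $f\le g$, an optimal solution of (1) and an estimation function with $UB=L^*$ can be constructed in $O(n^3)$ operations.*

## 3. A LOWER BOUND FOR $f>g$

Fix a rational number $\lambda=\alpha/\beta>1$, where $\alpha$ and $\beta$ are positive integers. Given a positive integer $Q$, the costs $f=\alpha(Q+1)$ and $g=\beta(Q+1)$ satisfy

$$f=\lambda g,\qquad g>Q,\qquad f-g>Q.\tag{5}$$

Uniform costs do not let us forbid a site to either firm, so the firms must be steered by the incomes alone. The first tool is the following.

**Lemma 4.** *If $f\ge g$, then some optimal $X$ contains every vertex $i$ with $b_i\ge f$.*

*Proof.* Let $i\notin X$ be such a vertex, and let $Z$ be an optimal response to $X\cup\{i\}$. Then $Z\cup\{i\}$ is admissible for $X$, because the open sites are the same and $b_i\ge g$. Hence

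$$L(X)\le L(X,Z\cup\{i\})\le L(X\cup\{i\})+f-b_i\le L(X\cup\{i\}).\qquad\square$$

We will embed an auxiliary problem in a tree. Its data are positive integers $w_i$ and $p_i\le w_i$ for $i=1,\dots,m$, where $m\ge2$, and a positive integer $C\le W=\sum_i w_i$. For $S\subseteq\{1,\dots,m\}$, put

$$K(S)=\max\{w(U)\mid U\subseteq S,\ w(U)\le C\},\qquad \Phi=\max_S\,\{p(S)-K(S)\}.\tag{6}$$

The empty set shows that $\Phi\ge0$.

**Lemma 5.** *Deciding whether $\Phi>0$ is $\Sigma_2^p$-hard.*

*Proof.* By [6, Theorem 6], the following problem is $\Sigma_2^p$-complete. Given natural numbers $s_1,\dots,s_r$, $T$, and $k$, is there a set of at most $k$ indices that meets every $U\subseteq\{1,\dots,r\}$ with $s(U)=T$?

After discarding irrelevant numbers and trivial instances, we may assume that $1\le s_i\le T$ and $0\le k<r$. Put $t=r-k$. Passing to complements, the question is whether some set of at least $t$ indices has no subset with sum $T$. Define $m=r+1$, $C=2rT$, and

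$$w_i=2rs_i,\quad p_i=1\quad(i\le r),\qquad w_m=C-r,\quad p_m=C-r-t+1.$$

Then $1\le p_i\le w_i$ for all $i$, and $C\le W$.

If $S$ is nonempty and $m\notin S$, then $p(S)\le r<2r\le K(S)$. Now let $S=S'\cup\{m\}$ with $S'\subseteq\{1,\dots,r\}$. If $S'$ has a subset with sum $T$, then $K(S)=C\ge p(S)$. Otherwise, the subsets of $S'$ that fit into the capacity $C$ weigh at most $C-2r$, and item $m$ fits only by itself. In that case $K(S)=C-r$ and

$$p(S)-K(S)=|S'|-t+1.$$

Thus $\Phi>0$ exactly when the required set of indices exists. □

**The tree.** Start with a tree with root $o$ whose leaves $u_1,\dots,u_m$ all have the same depth $D$. Attach a leaf $e_0$ to $o$. For each $i$, attach to $u_i$ a path of $D$ edges ending at a new vertex $v_i$, and attach a leaf $a_i$ to $v_i$. There are two variants.

- *Diameter 6.* Take $D=1$. Attach two more leaves $c_i$ and $e_i$ to $v_i$.
- *Maximum degree 3.* Take $D=\max\{2,\lceil\log_2m\rceil\}$ and an initial tree in which every vertex has at most two children. Attach a new vertex $v_i'$ to $v_i$, and attach leaves $c_i$ and $e_i$ to $v_i'$.

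All edges have length 1. Number the vertices in the order $e_0,a_1,\dots,a_m,v_1,\dots,v_m$, followed by the rest in any order. Choose $f$ and $g$ by (5) with $Q=2W$. The incomes are as follows.

| Client | $e_0,\dots,e_m$ | $a_i$ | $c_i$ | $o$ | $u_i$ | $v_i$ | others |
|---|---|---|---|---|---|---|---|
| Income | $f$ | $f-w_i+p_i$ | $g$ | $g-W+C$ | $w_i$ | $w_i$ | $0$ |

Note that $g<b_{a_i}\le f$ and $W<b_o\le g$. In both variants, the distances and the numbering give four properties.

(P1) Client $o$ ranks $e_0$ immediately after $o$.

(P2) Client $v_i$ ranks $a_i$ immediately after $v_i$, and prefers $e_i$ to $o$.

(P3) Client $c_i$ prefers $v_i$ to every other site except $c_i$ and, if it is present, $v_i'$.

(P4) Among $o$ and all the sites $v_k,a_k,c_k,e_k$, client $u_i$ ranks $v_i$ first and $o$ second.

The idea is this. When the leader holds $a_i$, the follower can win client $v_i$ only by opening a facility at $v_i$. That facility takes client $u_i$ away from the follower's own facility at $o$. The break-even condition at $o$ then becomes the knapsack constraint in (6).

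For $S\subseteq\{1,\dots,m\}$, put $X_S=\{e_0,\dots,e_m\}\cup\{a_i\mid i\in S\}$. Then

$$b(X_S)-f|X_S|=p(S)-w(S).\tag{7}$$

**Lemma 6.** *For every $S$, we have $L(X_S)=p(S)-K(S)$.*

*Proof.* Choose $U\subseteq S$ with $w(U)=K(S)$, and consider

$$Z=\{o\}\cup\{v_i\mid i\in U\}\cup\{c_i\mid i\notin U\}\cup\{a_i\mid i\notin S\}.$$

Each $a_i$ or $c_i$ in $Z$ earns at least $g$ from its own vertex. By (P3), each $v_i\in Z$ serves $c_i$ and so earns at least $g$. By (P4), client $u_i$ selects $v_i$ for $i\in U$ and selects $o$ otherwise. Hence $o$ earns at least $b_o+W-w(U)=g+C-w(U)\ge g$, and $Z$ is admissible.

By (P2), client $v_i$ selects $a_i$ for $i\notin U$. Thus the leader's clients of positive income are the vertices of $X_S$ and the $v_i$ with $i\in S\setminus U$. By (7),

$$L(X_S,Z)=p(S)-w(S)+w(S\setminus U)=p(S)-K(S).$$

Conversely, let $Z$ be any admissible response. If $o\notin Z$, then the leader serves $o$ by (P1), and

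$$L(X_S,Z)\ge p(S)-w(S)+b_o>p(S)\ge p(S)-K(S).$$

Suppose that $o\in Z$, and put $U=\{i\in S\mid v_i\in Z\}$. Every $e_i$ is open, so by (P2) the zone of $o$ contains no $v_i$. By Lemma 1(b), it contains no descendant of any $v_i$. It does not contain $e_0$, and by (P4) it contains no $u_i$ with $i\in U$. Admissibility therefore gives

$$g\le b_o+W-w(U)=g+C-w(U).$$

So $w(U)\le C$, and hence $w(U)\le K(S)$. For $i\in S\setminus U$, the site $v_i$ is closed, and by (P2) its client selects the leader's facility $a_i$. By (7), $L(X_S,Z)\ge p(S)-w(U)\ge p(S)-K(S)$. □

It remains to exclude all other placements of the leader.

**Lemma 7.** *Let $X=X_S\cup Y$, where $Y$ is nonempty and contains none of the vertices $a_i$ and $e_i$. Then $L(X)<0$.*

*Proof.* Let $Z$ consist of all $a_i$ and $c_i$ outside $X$. If $Y\subseteq\{c_1,\dots,c_m\}$, add $o$ to $Z$. The facilities $a_i$ and $c_i$ break even on their own vertices. If $o\in Z$, then the open sites are exactly $o$ and all the $a_i,c_i,e_i$. By (P4), $o$ then serves every $u_i$ and earns at least $g+C$. So $Z$ is admissible.

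The leader serves client $c_i$ only if $c_i\in Y$. It serves client $o$ only if $Y$ contains a vertex outside $\{c_1,\dots,c_m\}$. Together these clients bring it at most $g|Y|$. The clients $u_i$ and $v_i$ bring it at most $2W$. The clients $a_i$ and $e_i$ bring it $b(X_S)\le f|X_S|$. By (5),

$$L(X,Z)\le 2W-(f-g)|Y|<0.\qquad\square$$

By Lemma 4, some optimal solution contains $e_0,\dots,e_m$. Since $L(X_\varnothing)=0$, Lemma 7 shows that this solution has the form $X_S$. Lemma 6 now gives

$$L^*=\Phi.\tag{8}$$

The construction takes polynomial time. Together with Lemma 5, this proves

**Theorem 2.** *For every fixed rational $\lambda>1$, deciding whether $L^*>0$ in problem (1) with uniform costs $f=\lambda g$ is $\Sigma_2^p$-complete. This holds for trees with unit edge lengths and diameter 6, and for trees with unit edge lengths and maximum degree 3.*

The rule for breaking ties is needed only to make all lengths equal. In the first variant, give the edges $oe_0$, $v_ia_i$, and $ou_i$ the lengths 1, 2, and 4, respectively, and give all other edges length 3. Then (P1)–(P4) hold for every numbering.

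We turn to the consequences for upper bounds. Fix a positive integer $c$ and put $\rho=2^{n^c}$. In the constructed instance, multiply all incomes and both costs by $\rho$, and then increase $b_{e_0}$ by 1. The size of the instance remains polynomial. Multiplication scales the optimum by $\rho$. By Lemma 4, we may assume that the leader occupies $e_0$ both before and after the increase. The new optimum is therefore $\rho\Phi+1$, and it is $\Sigma_2^p$-hard to distinguish between

$$L^*=1\qquad\text{and}\qquad L^*\ge\rho+1.\tag{9}$$

If $L^*\le UB\le\rho L^*$, then the second case of (9) holds exactly when $UB\ge\rho+1$. When $UB$ is the maximum of a given mixed integer linear program, this is an NP question.

Similarly, if $L(X)\ge L^*/\rho$, then the second case holds exactly when $L(X)>1$. One query to an NP oracle decides this. We arrive at

**Theorem 3.** *Fix a rational $\lambda>1$ and a positive integer $c$. Consider the instances with $f=\lambda g$ and $L^*>0$ on either class of trees in Theorem 2.*

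(a) *Unless $\mathrm{NP}=\Sigma_2^p$, no polynomial-time algorithm constructs, for every such instance, a mixed integer linear program whose maximum $UB$ satisfies $L^*\le UB\le2^{n^c}L^*$.*

(b) *Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no polynomial-time algorithm with an NP oracle finds, for every such instance, a set $X$ with $L(X)\ge2^{-n^c}L^*$.*

Products of Boolean variables can be linearized, so (a) covers the bound (2) for every estimation function constructible in polynomial time. Part (b) covers every method that minimizes polynomially many such functions exactly and otherwise works in polynomial time.

## 4. SHARPNESS OF THE RESTRICTIONS

A tree of maximum degree at most 2 is a path, where the problem is polynomial [1, Theorem 1]. We now consider smaller diameters and small incomes. Whenever $L(X)$ can be computed in polynomial time, the decision problem belongs to NP.

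**Lemma 8.** *On trees of diameter at most 5, $L(X)$ can be computed in polynomial time.*

*Proof.* We may assume that $n\ge2$. There are adjacent vertices $o_1,o_2$ such that every component $P$ of $G-\{o_1,o_2\}$ consists of a neighbor $u_P$ of $o_1$ or $o_2$ and some leaves adjacent to $u_P$. A closed leaf of this kind selects the same site as $u_P$.

Enumerate the sites $s_1,s_2$ to be selected by $o_1,o_2$, and put $O=X\cup\{s_1,s_2\}$. By Lemma 1(a), we may discard the pair unless $O\setminus X$ is admissible and $o_t$ selects $s_t$ in $O$ for $t=1,2$. Any further site of the follower must lie outside $O$ and be ranked below $s_t$ by $o_t$ for both $t$. Call such sites *available*. By Lemma 1(b), an available site can serve only clients in its own component.

Suppose that $u_P$ selects a follower's site in $O$. Then the follower already serves all of $P\setminus X$, and it is best to open nothing more in $P$.

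Otherwise, the follower's facilities in $O$ have no clients in $P$, since their zones are connected, contain $o_1$ or $o_2$, and avoid $u_P$. The choice within $P$ then affects neither these facilities nor the other components. If $u_P$ is to select a new site, it suffices to open that site alone, since it then serves all of $P\setminus X$. If $u_P$ is to stay with the leader, it is best to open all available leaves $j\in P$ with $b_j\ge g$ that $u_P$ ranks below its choice in $O$. Take the best admissible one of these at most $|P|+1$ options in each component. □

**Lemma 9.** *On any tree, $L(X)$ can be computed in a number of operations polynomial in $n$ and $B$.*

*Proof.* Call a map $\sigma\colon V\to V$ *consistent* if, for every ordered pair of adjacent vertices $u,v$,

1. $\sigma(u)\preccurlyeq_u\sigma(v)$;
2. $\sigma(v)=\sigma(u)$ whenever $v$ lies on the path from $u$ to $\sigma(u)$.

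By Lemma 1(b), the clients' choices from any nonempty set of sites form a consistent map. Conversely, let $\sigma$ be consistent and put $O=\sigma(V)$. By condition 2, for each $i\in O$ the set $\sigma^{-1}(i)$ is connected and contains $i$. If $j$ selects $i$ in $O$, then so does every vertex on the path from $i$ to $j$. Induction along this path, using condition 1, gives $\sigma(j)=i$.

The follower therefore maximizes $b(\{j\mid\sigma(j)\notin X\})$ over the consistent maps that fix each vertex of $X$ and satisfy $b(\sigma^{-1}(z))\ge g$ for all $z\in\sigma(V)\setminus X$.

Root the tree. For a vertex $v$, use states $(s,\tau)$, where $s=\sigma(v)$ and $\tau\in\{0,\dots,B\}$ is the income assigned to $s$ in the processed part of the subtree of $v$. For each state, store the follower's largest income in that part. Start with the states $(s,b_v)$, allowing only $s=v$ if $v\in X$, and add the children one at a time.

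A child's state $(s',\tau')$ can be used only if conditions 1 and 2 hold on the joining edge. If $s'=s$, add $\tau'$ to $\tau$. If $s'\ne s$, the zone of $s'$ is complete, so require that $s'\in X$ or $\tau'\ge g$. Apply the same requirement to the final state at the root. There are $O(nB+n)$ states per vertex, so the procedure is polynomial in $n$ and $B$. □

Small incomes thus bring the problem into NP. They do not make it easy.

**Lemma 10.** *For every fixed rational $\lambda>1$, the decision problem with $f=\lambda g$ is strongly NP-hard on trees with unit edge lengths.*

*Proof.* We reduce from Set Cover. The input consists of sets $T_1,\dots,T_m\subseteq\{1,\dots,N-1\}$ and an integer $k$ with $1\le k\le\min\{m,N\}$. The question is whether $k$ of the sets cover $\{1,\dots,N-1\}$. For $0\le l\le N$, let $\chi_i(l)=1$ if $l\in T_i\cup\{N\}$, and let $\chi_i(l)=0$ otherwise.

Join a vertex $h$ to leaves $a_0,\dots,a_m$ by paths of $4N$ edges. Call the $i$th path without $h$ the $i$th *leg*. Number the leaves first. For $j=1,\dots,N$, define the *$j$th small client* of each leg as follows.

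- On leg $i\ge1$, it lies at distance $2N-j$ from $h$ and has income $2+\chi_i(j)-\chi_i(j-1)$.
- On leg 0, it lies at distance $2N+j$ from $h$ and has income $2k$, increased by 1 for $j=1$.

Let $Q$ be the total income of the small clients, so that $Q\ge N$. Choose $f,g$ by (5). Put $b_h=g$, $b_{a_0}=f$, and $b_{a_i}=f-N>g$ for $i\ge1$. All other incomes are zero. Every number is polynomially bounded.

By Lemma 4, we may assume that $a_0\in X$. If $X$ contains a vertex that is not a leaf, the follower can open all of $h,a_1,\dots,a_m$ outside $X$. This gives $L(X)\le Q+g-f<0$.

So let $X=\{a_0\}\cup\{a_i\mid i\in S\}$, and call the legs with indices in $S\cup\{0\}$ *occupied*. For $0\le l\le N$, let $\pi_l$ be the leader's profit when its clients are $X$, the small clients $j\le l$ on the legs in $S$, and the small clients $j>l$ on leg 0. Summing the incomes gives

$$\pi_l=kN+(|S|-k)(2l-N)+\sum_{i\in S}\chi_i(l)+[l=0],\tag{10}$$

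where $[l=0]$ equals 1 for $l=0$ and 0 otherwise. We claim that $L(X)=\min_l\pi_l$.

Consider a site $z\ne a_0$ on leg 0 at distance $t$ from $h$. The $j$th small client of leg $i\ge1$ prefers $a_i$ to $z$ exactly when $2j\le t$. The $j$th small client of leg 0 prefers $a_0$ to $z$ exactly when $2j\ge t$. For $t=2l+1$, the response $\{z\}$ serves $h$ and all unoccupied legs. It is admissible and leaves the leader the profit $\pi_l$.

Conversely, let $Z$ be admissible. If the leader serves $h$, its profit is at least $g-N|S|>Q-N|S|\ge\pi_0$. Otherwise, let $z\in Z$ serve $h$. No other facility of $Z$ lies on an occupied leg, since its zone would stay in that leg and bring at most $Q<g$. Nor can the zone of another facility of $Z$ enter an occupied leg through $h$. Hence a client on an occupied leg stays with the leader whenever he prefers the leaf of that leg to $z$.

If $z$ is not on leg 0, the leader therefore earns at least $\pi_0$. If $z$ is on leg 0 at distance $t$ from $h$, it earns at least $\pi_l$ with $l=\min\{N,\lfloor t/2\rfloor\}$. This proves the claim.

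By (10), $\pi_0\le kN$ when $|S|>k$, and $\pi_N\le kN$ when $|S|<k$. When $|S|=k$, all $\pi_l$ exceed $kN$ exactly when the sets $T_i$, $i\in S$, form a cover. Thus $L^*>kN$ if and only if the required cover exists. □

Lemmas 8–10 yield

**Theorem 4.** *The decision version of problem (1) belongs to NP on trees of diameter at most 5. With incomes and costs written in unary, it belongs to NP on all trees, and it is NP-complete there for every fixed rational ratio $f/g>1$.*

## 5. NUMERICAL EXAMPLES

The first example illustrates Section 3. Take $w=(2,4,4)$, $p=(1,3,3)$, $C=6$, $g=21$, and $f=42$. The tree of diameter 6 has 17 vertices, with $b_o=17$ and $b_{a_i}=41$. By (6) and (8), $L^*=2$, attained at $S=\{2,3\}$.

Against this placement, the follower cannot open $o$, $v_2$, and $v_3$ together, because $o$ would earn only $17+2=19$. A best response opens $o$ and one of $v_2,v_3$, and leaves the other client to the leader. The leader loses 1 at each of $a_2,a_3$ and gains 4 from that client. Opening only one of $a_2,a_3$ would give it the profit $-1$.

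The second example compares Theorem 1 with the bound of [1]. That bound is the maximum, over nonempty $X$, of

$$b(\{j\mid X\cap I_j\ne\varnothing\})-f|X|.$$

Here $i\in I_j$ if the following holds for the set $N$ of sites that $j$ prefers to $i$: for every $k\in N$, the clients of $J(i,V\setminus N)$ who prefer $k$ to $i$ have total income less than $g$.

Take the path $1,2,\dots,n$ with $n=6q+1$, $q\ge1$, unit lengths, unit incomes, and $f=g=2$. Then $j\in I_j$ for all $j$, $j-1\in I_j$ for $j\ge2$, and $j+1\in I_j$ for $j\notin\{2,n\}$. Indeed, in the last two cases $J(i,V\setminus N)=\{i,j\}$, and only client $j$ can prefer another site to $i$. The set $X=\{2,5,\dots,6q-1\}$ shows that the bound of [1] is at least $6q-4q=2q$.

With the path rooted at $n$, the procedure of Section 2 returns the $3q$ niches $\{1,2\},\dots,\{6q-1,6q\}$. The function (4) gives the exact value $L^*=n-6q=1$. On these instances of the max-min problem, the earlier bound exceeds the optimum by a factor of at least $(n-1)/3$.
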